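\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}

\title{\bf A short proof of asymptotic normality for counterfactuals in factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two limit theorems of
\citet{beyhum} for average marginal effects in a factor model of potential
outcomes. The estimators depend on the principal components only through their
span. In a suitable basis of that span, one orthogonality relation shows that
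the factor estimation error is a weighted average of the idiosyncratic errors
plus a quadratic remainder. The rest is least squares algebra. No limit of an
eigenvalue, an eigenvector or a rotation matrix is needed, and several
assumptions, including distinct eigenvalues, can be dropped. The original
statements contain some slips. We correct them and show by examples why the
substantive corrections are required.
\end{abstract}

\section{Introduction}
We want to learn how an outcome responds to a treatment $d_{it}\in\R$ received
by units $i=1,\dots,N$ at dates $t=1,\dots,T$. \citet{beyhum}, called
\emph{the source} below, lets the same latent factors $f_t\in\R^R$ drive the
potential outcomes and $L$ auxiliary series:
\begin{equation}\label{model}
y_{it}(d)=\lambda_{*i}(d)^\top f_t+\tilde u_{it}(d),\qquad
x_{\ell t}=\lambda_\ell^\top f_t+e_{\ell t}.
\end{equation}
The second equation reads $X=F\Lambda^\top+E$ in matrix form, with $X$ of size
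$T\times L$. Averaging the marginal effect $\lambda_{*i}'(d_{it})^\top f_t$
over dates, over units, or over both gives the average marginal effects (AMEs)
$\Delta_i$, $\Delta_t$ and $\Delta$. The source estimates the factors by
principal components, runs one regression per unit, and obtains asymptotically
normal plug-in estimators of the three AMEs (its Theorems 1 and 2).

The difficulty is the error in the estimated factors. The source starts from a
seven-part lemma drawn from \citet{bn23}, which includes the limits of the
sample eigenvalues and of a rotation matrix. It then proves an eight-part lemma
by applying a three-term decomposition four times and importing an expansion of
the factor estimate at a given date.

\medskip\noindent\textbf{Contributions.}
We prove both theorems without citing any result on factor models. Let $P$ be
the projector on the span of the estimated factors, let $\wh E=X-PX$ be the
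residual, and set $\wt F=PX\Lambda(\Lambda^\top\Lambda)^{-1}$. The argument
rests on two exact identities:
\[
\wt F-F=(E-\wh E)\Lambda(\Lambda^\top\Lambda)^{-1},\qquad
\wh E\Lambda=-\wh EE^\top\wt F(F^\top\wt F)^{-1}.
\]
The first restates the definition of $\wt F$. The second restates the
orthogonality of residual and fit. The residual is no larger than $E$ in
operator norm, so $\wh E\Lambda$ is quadratic in the noise. This is all that
$\Delta_i$ and $\Delta$ require from principal components, and row $t$ of the
same identities handles $\Delta_t$. Since $\wt F$ estimates $F$ itself, the
regression step involves no rotation.

\medskip\noindent\textbf{Related literature.}
The model, the estimators and the limit theorems are due to \citet{beyhum}.
First-order expansions of estimated factors go back to \citet{bai03}, and the
condition $\sqrt T/L\to0$ for using them as regressors to \citet{bn06}. The
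closest work, and the simplest treatment we know, is \citet{bn20,bn23}. We
follow the latter paper in working with the operator norm of $E$. Our basis
also appears there: $\wt F=\wh FH_{NT,1}^{-1}$, where $H_{NT,1}$ is one of
their five rotation matrices \citep[see also][]{bn19}. They reach it by finding
the limits of the eigenvalues and of $\wh F^\top F/T$, and then proving that
the five rotations are equivalent. The identities above remove these three
steps.

The expansion itself is not new. Its leading term can also be read from the
expansion of the truncated singular value decomposition in \citet{vu}.
\citet{liao} find that non-leading singular vectors are orthogonal to the
loadings up to second order, in a random matrix analysis of overestimated
models. \citet{juy} obtain a target that does not depend on the estimator by
using a population rotation. \citet{pesaran} and \citet{fl} avoid eigenvectors
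by estimating the factors with cross-sectional averages. We keep principal
components and compare them with the infeasible average
$X\Lambda(\Lambda^\top\Lambda)^{-1}$.

\medskip\noindent\textbf{Outline.}
Section \ref{sec.est} defines the estimators. Section \ref{sec.th} states the
theorems and compares them with the printed ones, and Section \ref{sec.ccl}
concludes. Appendices \ref{app.pre}--\ref{app.two} contain the whole proof.
Appendix \ref{app.ex} holds the examples, on which the proof does not depend.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm
of a matrix. Averages over units are $\av{a_i}=N^{-1}\sum_{i=1}^Na_i$. As in
the source, $\E_i$ and $\E_t$ are probability limits of averages over $i$ and
over $t$, assumed to exist where they appear. The relation $a\lesssim b$ means
that $a\le Kb$ with probability approaching one (w.p.a.1) for some $K=O_P(1)$.
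When $a$ and $b$ depend on $i$, the same $K$ and the same event serve for all
$i$. Finally, $\rho=\max(L^{-1/2},T^{-1/2})$.

\section{Estimation}\label{sec.est}
The loadings are $\lambda_{*i}(d)=\sum_{j=0}^J\varphi_j(d)\beta_{ij}$, where
$\varphi_0=1$ and $\varphi_1,\dots,\varphi_J$ are known differentiable
functions. With observed controls $c_{it}\in\R^{d_c}$, write
$\tilde u_{it}(d_{it})=\alpha_i^\top c_{it}+u_{it}$. Define
\begin{align*}
\gamma_i&=(\beta_{i0}^\top,\dots,\beta_{iJ}^\top,\alpha_i^\top)^\top,\\
w_{it}&=(\varphi_0(d_{it})f_t^\top,\dots,\varphi_J(d_{it})f_t^\top,c_{it}^\top)^\top,\\
z_{it}&=(\varphi_0'(d_{it})f_t^\top,\dots,\varphi_J'(d_{it})f_t^\top,0_{d_c}^\top)^\top.
\end{align*}
The observed outcome is $y_{it}=\gamma_i^\top w_{it}+u_{it}$. With
$\mu_i=\E_t[z_{it}]$, the AMEs are
\[
\Delta_i=\gamma_i^\top\mu_i,\qquad
\Delta_t=\E_i[\gamma_i^\top z_{it}],\qquad \Delta=\E[\Delta_i].
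\]
Take $R$ leading orthonormal eigenvectors of $XX^\top$ as the columns of
$\wh F/\sqrt T$. Form $\wh w_{it}$ and $\wh z_{it}$ by replacing $f_t$ with
the $t$th row of $\wh F$, and let $\wh\gamma_i$ be the least squares
coefficient of $y_{it}$ on $\wh w_{it}$. The estimators are
\begin{equation}\label{est}
\wh\Delta_i=\frac1T\sum_{t=1}^T\wh\gamma_i^\top\wh z_{it},\qquad
\wh\Delta_t=\av{\wh\gamma_i^\top\wh z_{it}},\qquad
\wh\Delta=\langle\wh\Delta_i\rangle.
\end{equation}

\section{Theory}\label{sec.th}
Throughout, $L,T\to\infty$ while $R$, $J$ and $d_c$ stay fixed. We treat $R$
as known. An estimate equal to $R$ w.p.a.1 gives the same results.

\subsection{Assumptions}
\subsubsection{Assumptions on $F,\Lambda,E$}
\begin{Assumption}\label{A1}
$F^\top F/T\xrightarrow{\P}\Sigma_F>0$, $\Lambda^\top\Lambda/L\to\Sigma_\Lambda>0$
and $\|E\|^2=O_P(\max(L,T))$.
\end{Assumption}
Let $e_t=(e_{1t},\dots,e_{Lt})^\top$. The next assumption is used only for
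$\Delta_t$, at the date of interest.
\begin{Assumption}\label{A2}
$f_t=O_P(1)$, $\Lambda^\top e_t=O_P(\sqrt L)$, $\|Ee_t\|=O_P(L\sqrt T\rho)$ and
$F^\top Ee_t=O_P(LT\rho^2)$.
\end{Assumption}

\subsubsection{Assumptions on the regressions}
Let $v_{it}=z_{it}-\mu_i$, $h_{it}=(u_{it}w_{it}^\top,v_{it}^\top)^\top$ and
\[
S_i=\frac1T\sum_{t=1}^Tw_{it}w_{it}^\top,\qquad
\xi_i=\frac1T\sum_{t=1}^Tw_{it}u_{it},\qquad
\bar v_i=\frac1T\sum_{t=1}^Tv_{it}.
\]
We collect in one matrix $A_i$ all the series that multiply the factor
estimation error. Its $t$th row lists $\varphi_j(d_{it})w_{it}^\top$,
$\varphi_j(d_{it})u_{it}$ and $\varphi_j'(d_{it})$ for $j=0,\dots,J$. Put
$\kappa_i=\|A_i^\top E\Lambda\|/(LT)$.

\begin{Assumption}\label{A3} $\sqrt T/L\to0$, and:
\begin{itemize}
\item[(i)] $|\varphi_j(d_{it})|$ and $|\varphi_j'(d_{it})|$ are bounded by a
constant, and $\max_iT^{-1}\sum_t(\|c_{it}\|^2+u_{it}^2)=O_P(1)$;
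\item[(ii)] $\max_i\|\bar v_i\|=o_P(1)$ and $\max_i\|S_i-\Sigma_i\|=o_P(1)$,
where $\Sigma_i>0$ and $\max_i\|\Sigma_i^{-1}\|=O_P(1)$;
\item[(iii)] $\av{\|\gamma_i\|}=O_P(1)$, $\av{\|\xi_i\|}=O_P(T^{-1/2})$ and
$\av{(1+\|\gamma_i\|)\kappa_i}=o_P(T^{-1/2})$.
\end{itemize}
\end{Assumption}

For $\Delta_t$, let
$q_{i\ell t}=\lambda_{*i}'(d_{it})^\top\Sigma_\Lambda^{-1}\lambda_\ell e_{\ell t}$
and $q_{\ell t}=\E_i[q_{i\ell t}]$.
\begin{Assumption}\label{A4} At the date of interest:
\begin{itemize}
\item[(i)] $\av{z_{it}^\top\Sigma_i^{-1}\xi_i}$ and
$L^{-1}\sum_\ell(\av{q_{i\ell t}}-q_{\ell t})$ are $o_P(N^{-1/2})$;
\item[(ii)] $\sqrt N\av{\gamma_i^\top z_{it}-\Delta_t}\xrightarrow{d}
\mathcal N(0,\operatorname{var}_i(\gamma_i^\top z_{it}))$ and
$L^{-1/2}\sum_\ell q_{\ell t}\xrightarrow{d}\mathcal N(0,\sigma_{q_t}^2)$, and
$\{\gamma_i^\top z_{it}\}_i$ is independent of $\{q_{\ell t}\}_\ell$.
\end{itemize}
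\end{Assumption}

For $\Delta$, let $\gamma=\E[\gamma_i]$, $m_t=\E_i[z_{it}]-\E[z_{it}]$ and
$Q_{NT}=T^{-1}\sum_t(\av{z_{it}}-\E_i[z_{it}])$.
\begin{Assumption}\label{A5}\leavevmode
\begin{itemize}
\item[(i)] $\av{\mu_i^\top\Sigma_i^{-1}\xi_i}$ and
$\av{(\gamma_i-\gamma)^\top\bar v_i}$ are $o_P(N^{-1/2})$;
\item[(ii)] the double sequence $\sqrt{NT}\,Q_{NT}$ is $O_P(1)$ as $N,T\to\infty$;
\item[(iii)] $\sqrt N\av{\Delta_i-\Delta}\xrightarrow{d}
\mathcal N(0,\operatorname{var}(\Delta_i))$ and
$T^{-1/2}\sum_tm_t\xrightarrow{d}\mathcal N(0,\Sigma_{mm})$, and
$\{\Delta_i\}_i$ is independent of $\{m_t\}_t$.
\end{itemize}
\end{Assumption}

\subsection{Asymptotic distributions}
The first theorem concerns one unit, whose parameter
$\theta_i=(\mu_i^\top\Sigma_i^{-1},\gamma_i^\top)^\top$ is nonrandom.

\begin{Theorem}\label{T1}
Let Assumption \ref{A1} hold, let Assumption \ref{A3} hold for the sample made
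of unit $i$ alone, and let
$T^{-1/2}\sum_th_{it}\xrightarrow{d}\mathcal N(0,\Sigma_{h_ih_i})$. Then
\[
\sqrt T(\wh\Delta_i-\Delta_i)=\theta_i^\top\frac1{\sqrt T}\sum_{t=1}^Th_{it}+o_P(1)
\xrightarrow{d}\mathcal N(0,\theta_i^\top\Sigma_{h_ih_i}\theta_i).
\]
\end{Theorem}

\begin{Theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A3} hold, with $N\to\infty$ and $N/T\to c<\infty$.
\begin{itemize}
\item[(i)] Under Assumptions \ref{A2} and \ref{A4},
\[
\sqrt N(\wh\Delta_t-\Delta_t)=\sqrt{\frac NL}\,\frac1{\sqrt L}\sum_{\ell=1}^Lq_{\ell t}
+\frac1{\sqrt N}\sum_{i=1}^N(\gamma_i^\top z_{it}-\Delta_t)+r_t+o_P(1),
\]
where $r_t=O_P(\sqrt{N/L}\,\|\Lambda^\top\Lambda/L-\Sigma_\Lambda\|)$. If
$N/L\to c'<\infty$, then $r_t=o_P(1)$ and the limit law is
$\mathcal N(0,c'\sigma_{q_t}^2+\operatorname{var}_i(\gamma_i^\top z_{it}))$.
\item[(ii)] Under Assumption \ref{A5},
\[
\sqrt N(\wh\Delta-\Delta)=\sqrt{\frac NT}\,\gamma^\top\frac1{\sqrt T}\sum_{t=1}^Tm_t
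+\frac1{\sqrt N}\sum_{i=1}^N(\Delta_i-\Delta)+o_P(1),
\]
and the limit law is
$\mathcal N(0,c\gamma^\top\Sigma_{mm}\gamma+\operatorname{var}(\Delta_i))$.
\end{itemize}
\end{Theorem}

\subsection{Comparison with the printed statements}\label{sec.cmp}
We refer to the source's six assumptions as S1--S6.

\medskip\noindent\textbf{Notational slips.}
We have restored the first blocks of $w_{it}$ and $z_{it}$, the scalings
$L^{-1/2}$ in S3(i) and $T^{-1/2}$ in S4(v)(b), and the index of $\lambda_\ell$
in S4(iii). The source states its results with a limiting rotation $\Psi$. Once
inverses and transposes are put right, its vector $\omega_i$ has the blocks
$(\Psi^\top\Sigma_i\Psi)^{-1}\Psi^\top\mu_i$ and $\Psi^{-1}\gamma_i$, and its
Theorem 1 multiplies each by $\Psi$. The result is $\theta_i$. The rotation
cancels in the same way from S5 and S6.

\medskip\noindent\textbf{Corrections.}
Taken literally, the printed theorems are false on four further points.
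Appendix \ref{app.ex} gives an example for each.
\begin{enumerate}
\item S4(iii) has to concern the products that occur in the normal equations.
So $j,j'$ start at $0$, the weight on $u_{it}$ in (f) is $\varphi_j(d_{it})$
rather than its cube, and the weight on $c_{it}$ in (c) is $\varphi_j(d_{it})$
rather than $f_t$. Parts (a), (c) and (f) then say that
$\kappa_i=O_P((LT)^{-1/2})$.
\item The variance in Theorem \ref{T2}(i) involves $\lim N/L$, as in the
source's variance estimator, and not $\lim N/T$. The term $r_t$ cannot always
be omitted when $N/L\to\infty$.
\item The source defines $\wh\Delta_t$ as $\av{\wh\gamma_i}^\top\av{\wh z_{it}}$,
but its proof studies the estimator in \eqref{est}. We use the latter.
\item S5(i)(a) and S6(i)(a) weight the regression scores by $\E_i[z_{it}]$. The
weights that arise are $z_{it}$ and $\E_t[z_{it}]$, respectively.
\end{enumerate}

\noindent\textbf{Two conventions for Theorem \ref{T2}.}
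First, the source imposes S4 ``uniformly in $i$'' without a definition, and
then averages over $i$ remainders that involve $\gamma_i$, $\xi_i$ and
$\Sigma_i^{-1}$. We read this as saying that the unit-level bounds, including
those on these three quantities, hold for the maximum over $i$. Assumption
\ref{A3} is weaker, since part (iii) only bounds averages.

Second, S6(i)(c) is stated without tying $N$ to $T$, and we read it as
Assumption \ref{A5}(ii). It then implies that $\av{\mu_i}=\E[z_{it}]$ w.p.a.1,
an equality that the source uses without comment. If the bound is imposed only
along the sequence with $N/T\to c$, our proof shows that the expansion in
Theorem \ref{T2}(ii) holds if and only if
$\gamma^\top(\av{\mu_i}-\E[z_{it}])=o_P(N^{-1/2})$.

\medskip\noindent\textbf{Strength of the results.}
With these corrections and conventions, the source's hypotheses imply ours.
Assumption \ref{A1} is part of S1(ii)(d) and S2(i)--(ii). Assumption \ref{A2}
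follows from S1(ii)(c), S2(i) and S3(i)--(ii). Assumption \ref{A3} and the
limit law of $T^{-1/2}\sum_th_{it}$ follow from S4. Assumptions \ref{A4} and
\ref{A5} follow from S5 and S6. We never use S1(i), S1(ii)(a)--(b),
S3(iii)--(v), or the distinct eigenvalues of S2(iii).

\section{Conclusion}\label{sec.ccl}
Inference on the three AMEs needs two facts about principal components: the
residual is no larger than the noise, and it is orthogonal to the fit. Lemmas
\ref{L1} and \ref{L2} derive the factor expansions from these facts. They do
not involve the outcome model, so they can be used for any estimator that
depends on the estimated factors only through their span.

\appendix
\section*{Appendix}

\section{Preliminaries}\label{app.pre}
Let $P=\wh F\wh F^\top/T$ and $\wh E=(I-P)X$. The Eckart--Young--Mirsky theorem
\citep{mirsky} states that $\|X-PX\|\le\|X-Y\|$ for every $Y$ of rank at most
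$R$. Take $Y=F\Lambda^\top$, and note that $P$ commutes with $XX^\top$. This
gives
\begin{equation}\label{pca}
\|\wh E\|\le\|E\|,\qquad \wh EX^\top P=0.
\end{equation}
Assumption \ref{A1} gives $\|F\|\lesssim\sqrt T$, $\|\Lambda\|\lesssim\sqrt L$,
$\|(\Lambda^\top\Lambda)^{-1}\|\lesssim1/L$ and $\|E\|\lesssim\sqrt{LT}\rho$.

Set $\wt F=PX\Lambda(\Lambda^\top\Lambda)^{-1}$ and $G=\wt F-F$. Since
$PX=F\Lambda^\top+E-\wh E$,
\begin{equation}\label{G}
G=(E-\wh E)\Lambda(\Lambda^\top\Lambda)^{-1}.
\end{equation}
The $t$th rows of $\wt F$, $G$ and $\wh E$ are written $\wt f_t^\top$,
$g_t^\top$ and $\wh e_t^\top$.

\section{Two lemmas on the factors}
\begin{Lemma}\label{L1}
Under Assumption \ref{A1}, $\wt F$ and $\wh F$ have the same column span
w.p.a.1, and
\[
\|G\|\lesssim\sqrt T\rho,\qquad
\|G-E\Lambda(\Lambda^\top\Lambda)^{-1}\|\lesssim\sqrt T\rho^2.
\]
\end{Lemma}
\begin{proof}
The first bound follows from \eqref{pca} and \eqref{G}. Hence $F^\top\wt F/T$
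and $\wt F^\top\wt F/T$ tend to $\Sigma_F$ in probability. So $\wt F$ has rank
$R$ w.p.a.1, and $P\wt F=\wt F$ shows that the spans agree. By \eqref{pca},
$0=\wh EX^\top\wt F=\wh E\Lambda F^\top\wt F+\wh EE^\top\wt F$, that is,
\begin{equation}\label{key}
\wh E\Lambda=-\wh EE^\top\wt F(F^\top\wt F)^{-1}.
\end{equation}
Thus $\|\wh E\Lambda\|\lesssim\|E\|^2/\sqrt T\lesssim L\sqrt T\rho^2$, and
\eqref{G} gives the second bound.
\end{proof}

The next lemma is needed only for Theorem \ref{T2}(i).
\begin{Lemma}\label{L2}
Under Assumptions \ref{A1} and \ref{A2}, $\|g_t\|\lesssim\rho$ and
$\|g_t-(\Lambda^\top\Lambda)^{-1}\Lambda^\top e_t\|\lesssim\rho^2$.
\end{Lemma}
\begin{proof}
As $(I-P)\wt F=0$, we have $\wh E=(I-P)(E-G\Lambda^\top)$. Row $t$ of
$P=\wt F(\wt F^\top\wt F)^{-1}\wt F^\top$ has norm
$\lesssim\|\wt f_t\|/\sqrt T$, and $\|E-G\Lambda^\top\|\lesssim\sqrt{LT}\rho$.
Therefore
\[
\|\wh e_t-e_t\|\lesssim\sqrt L\|g_t\|+\sqrt L\rho\|f_t+g_t\|
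\lesssim\sqrt L(\|g_t\|+\rho).
\]
Row $t$ of \eqref{G} and \eqref{key}, with Assumption \ref{A2}, now gives
\begin{align*}
\|g_t-(\Lambda^\top\Lambda)^{-1}\Lambda^\top e_t\|
&\lesssim\frac{\|\wt F^\top E\wh e_t\|}{LT}
\le\frac{\|F^\top Ee_t\|+\|G\|\|Ee_t\|+\|\wt F\|\|E\|\|\wh e_t-e_t\|}{LT}\\
&\lesssim\rho^2+\rho\|g_t\|.
\end{align*}
Since $\|(\Lambda^\top\Lambda)^{-1}\Lambda^\top e_t\|\lesssim\rho$, we get
$\|g_t\|\le K\rho+K\rho\|g_t\|$ with $K=O_P(1)$. As $K\rho\le1/2$ w.p.a.1, this
yields $\|g_t\|\lesssim\rho$. The last display then gives the second claim.
\end{proof}

\section{Proof of Theorem \ref{T1}}
Define $\wt w_{it}$, $\wt z_{it}$, $\wt S_i$ and the least squares coefficient
$\wt\gamma_i$ using $\wt F$ as the factors. By Lemma \ref{L1}, w.p.a.1 one
invertible matrix $M$ satisfies $\wt w_{it}=M\wh w_{it}$ and
$\wt z_{it}=M\wh z_{it}$ for all $i,t$. Then $\wh\gamma_i=M^\top\wt\gamma_i$
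whenever $\wt S_i$ is invertible, so
$\wh\gamma_i^\top\wh z_{it}=\wt\gamma_i^\top\wt z_{it}$. We may therefore
compute all the estimators in \eqref{est} from $\wt F$.

\begin{Lemma}\label{L3}
Under Assumptions \ref{A1} and \ref{A3}, with $N$ fixed or growing, all the
$\wt S_i$ are invertible w.p.a.1, and
\begin{align}
\av{\|\wt\gamma_i-\gamma_i-\Sigma_i^{-1}\xi_i\|}&=o_P(T^{-1/2}),\label{gam}\\
\av{|\wh\Delta_i-\Delta_i-\mu_i^\top\Sigma_i^{-1}\xi_i-\gamma_i^\top\bar v_i|}
&=o_P(T^{-1/2}).\label{del}
\end{align}
\end{Lemma}
\begin{proof}
Let $W_i$, $D_i$ and $u_i$ have rows $w_{it}^\top$, $(\wt w_{it}-w_{it})^\top$
and $u_{it}$, and let $\zeta_i=T^{-1}\sum_t(\wt z_{it}-z_{it})$. Row $t$ of
$D_i$ is $(\varphi_0(d_{it})g_t^\top,\dots,\varphi_J(d_{it})g_t^\top,0_{d_c}^\top)$.
So every nonzero entry of $W_i^\top D_i$, $D_i^\top u_i$ and $T\zeta_i$ is an
entry of $A_i^\top G$. Assumption \ref{A3}(i) gives $\|D_i\|\lesssim\|G\|$ and
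$\|A_i\|\lesssim\sqrt T$. By Lemma \ref{L1},
\begin{equation}\label{mom}
\frac{\|W_i^\top D_i\|+\|D_i^\top u_i\|+\|D_i\|^2}{T}+\|\zeta_i\|
\lesssim\frac{\|A_i^\top G\|+\|G\|^2}{T}\lesssim\eta_i:=\kappa_i+\rho^2.
\end{equation}
Here $\eta_i\lesssim\rho$, because $\kappa_i\le\|A_i\|\|E\|\|\Lambda\|/(LT)$.
Also $\sqrt T\rho^2\to0$, so Assumption \ref{A3}(iii) gives
\begin{equation}\label{eta}
\av{(1+\|\gamma_i\|)\eta_i}=o_P(T^{-1/2}).
\end{equation}

By \eqref{mom} and Assumption \ref{A3}(ii), $\max_i\|\wt S_i-\Sigma_i\|=o_P(1)$.
Hence all the $\wt S_i$ are invertible w.p.a.1, $\|\wt S_i^{-1}\|\lesssim1$ and
$\epsilon:=\max_i\|\wt S_i^{-1}-\Sigma_i^{-1}\|=o_P(1)$. The normal equations
read
\[
\wt\gamma_i-\gamma_i=\wt S_i^{-1}\Big(\xi_i+\frac{D_i^\top u_i-(W_i+D_i)^\top D_i\gamma_i}{T}\Big).
\]
Thus $\|\wt\gamma_i-\gamma_i-\Sigma_i^{-1}\xi_i\|\lesssim
\epsilon\|\xi_i\|+(1+\|\gamma_i\|)\eta_i$. Averaging over $i$ proves
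\eqref{gam}, and with it
\begin{equation}\label{rate}
\av{\|\wt\gamma_i-\gamma_i\|}=O_P(T^{-1/2}).
\end{equation}

Since $\wh\Delta_i=\wt\gamma_i^\top(\mu_i+\bar v_i+\zeta_i)$, the difference in
\eqref{del} equals
\[
\mu_i^\top(\wt\gamma_i-\gamma_i-\Sigma_i^{-1}\xi_i)
+(\wt\gamma_i-\gamma_i)^\top(\bar v_i+\zeta_i)+\gamma_i^\top\zeta_i.
\]
We have $\|\mu_i\|\le T^{-1}\sum_t\|z_{it}\|+\|\bar v_i\|\lesssim1$ and
$\max_i\|\bar v_i+\zeta_i\|=o_P(1)$. The average absolute values of the three
terms are therefore $o_P(T^{-1/2})$ by \eqref{gam}, \eqref{rate} and
\eqref{eta}, respectively.
\end{proof}

For the sample made of unit $i$ alone, \eqref{del} is the expansion in Theorem
\ref{T1}. Slutsky's lemma gives the limit law. \qed

\section{Proof of Theorem \ref{T2}}\label{app.two}
Because $N=O(T)$, any term that is $o_P(T^{-1/2})$, and in particular any
$O_P(\rho^2)$ term, is $o_P(N^{-1/2})$. In each part the two leading sums are
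independent and asymptotically normal by assumption. It is thus enough to prove
the expansions.

\subsection*{Proof of (i)}
Let $a=\av{\lambda_{*i}'(d_{it})}$, so that
$\|a\|\lesssim\av{\|\gamma_i\|}\lesssim1$. Then
\[
\wh\Delta_t=\av{\gamma_i^\top z_{it}}+a^\top g_t
+\av{(\wt\gamma_i-\gamma_i)^\top\wt z_{it}}.
\]
We have $\|z_{it}\|\lesssim1$ and, by Lemma \ref{L2},
$\|\wt z_{it}-z_{it}\|\lesssim\rho$. By \eqref{gam} and \eqref{rate}, the last
term is $\av{z_{it}^\top\Sigma_i^{-1}\xi_i}+o_P(T^{-1/2})$, which is
$o_P(N^{-1/2})$ by Assumption \ref{A4}(i). Lemma \ref{L2} also gives
\begin{equation}\label{rt}
a^\top g_t=\frac1L\sum_{\ell=1}^L\av{q_{i\ell t}}+\frac{r_t}{\sqrt N}+O_P(\rho^2),\qquad
r_t:=\sqrt N\,a^\top\Big[\Big(\frac{\Lambda^\top\Lambda}{L}\Big)^{-1}
-\Sigma_\Lambda^{-1}\Big]\frac{\Lambda^\top e_t}{L}.
\end{equation}
The term $r_t$ has the stated order because $\Lambda^\top e_t=O_P(\sqrt L)$.
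Assumption \ref{A4}(i) lets us replace $\av{q_{i\ell t}}$ by $q_{\ell t}$. \qed

\subsection*{Proof of (ii)}
By \eqref{del} and Assumption \ref{A5}(i),
$\wh\Delta=\av{\Delta_i}+\gamma^\top\av{\bar v_i}+o_P(N^{-1/2})$. With
$b_N=\av{\mu_i}-\E[z_{it}]$, the definitions give
\begin{equation}\label{vbar}
\av{\bar v_i}=\frac1T\sum_{t=1}^Tm_t+Q_{NT}-b_N.
\end{equation}
Assumption \ref{A5}(ii) gives $Q_{NT}=o_P(N^{-1/2})$, so it remains to show
that $b_N=0$ w.p.a.1. Given $\varepsilon>0$, choose $C$ and $n$ with
$\P(\|Q_{NT}\|>C/\sqrt{NT})\le\varepsilon$ for all $N,T\ge n$. Fix $N\ge n$ and
let $T\to\infty$. Then, in probability, $\av{\bar v_i}\to0$ by the definition
of $\mu_i$, and $T^{-1}\sum_tm_t\to0$ by Assumption \ref{A5}(iii). So
$Q_{NT}\xrightarrow{\P}b_N$ by \eqref{vbar}, and $\P(b_N\ne0)\le\varepsilon$.
\qed

\section{Examples for Section \ref{sec.cmp}}\label{app.ex}
Take $R=J=1$, $f_t=\lambda_\ell=1$, no controls, and $N=T$ even. Let the $d_t$
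be i.i.d.\ uniform on $[1,2]$ and independent of the Gaussian variables below.
There are at most two types of unit, so uniformity in $i$ is not an issue. In
the first two examples, $\varphi_1(d)=d$, $d_{it}=d_t$ and the $e_{\ell t}$ are
i.i.d.\ $\mathcal N(0,1)$. In the last two, $\varphi_1(d)=d^2/2$,
$d_{it}=(-1)^id_t$ and $E=0$.
\begin{enumerate}
\item Let $L=T$, $\gamma_i=0$ and $u_{it}=\psi(d_t)L^{-1/2}\sum_\ell e_{\ell t}$,
where $\psi$ is a polynomial with $\E[\psi(d_t)]=1$ and
$\E[d_t\psi(d_t)]=\E[d_t^3\psi(d_t)]=0$. Then S4(iii) holds for $j=1$, with or
without the cube. Lemma \ref{L1} gives
$D_i^\top u_i/\sqrt T\xrightarrow{\P}(1,0)^\top$. By the normal equations, the
limit law of $\sqrt T(\wh\Delta_i-\Delta_i)$ has mean
$(\Sigma_i^{-1})_{21}=-18$ instead of $0$.

\item Let $\gamma_i=(0,1)^\top$, $u_{it}=0$ and $L=2N$. Then
$\gamma_i^\top z_{it}=1$ and $q_{\ell t}=e_{\ell t}$. The limiting variance of
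$\sqrt N(\wh\Delta_t-\Delta_t)$ is $1/2$, while the printed formula gives $1$.
If instead $\lambda_\ell^2=1+1/\log(\ell+1)$ and $L=\lfloor N^{3/4}\rfloor$,
then $r_t$ in \eqref{rt} is Gaussian with a diverging variance.

\item Let $\gamma_i=(0,(-1)^i)^\top$ and $u_{it}=0$. Then
$\av{\wh\gamma_i}^\top\av{\wh z_{it}}=0$, while $\Delta_t=d_t\ge1$.

\item Let $\gamma_i=0$ and $u_{it}=(-1)^i\nu_t$, with $\nu_t$ i.i.d.\
$\mathcal N(0,1)$. Since $\E_i[z_{it}]=0$, S5(i)(a) and S6(i)(a) hold as
printed. We have $\Delta_t=\Delta=0$, and all the leading sums in Theorem
\ref{T2} vanish. Yet $\wh\Delta_t=\wh b\,d_t$ and
$\wh\Delta=\wh b\,T^{-1}\sum_td_t$, where $\wh b$ is the slope in the
regression of $\nu_t$ on $(1,d_t^2/2)$, and $\sqrt N\,\wh b$ has a
nondegenerate normal limit.
\end{enumerate}

\end{document}
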